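\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathcal N}
\newcommand{\ep}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}

\title{The Number of Distinguishable Real Eigenpairs of the Discretized Gross-Pitaevskii Equation on a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the real normalized eigenpairs of the five-point discretization of the Gross-Pitaevskii equation on the unit square with $n\times n$ inner grid points. A continuous potential $V$ and a coupling constant $\beta\neq0$ are fixed, and $n\to\infty$. Eigenvectors are counted at a resolution, in the maximum norm, anywhere between $\exp(-n^{1/50})$ and $1/2$. The count is proved to lie between $e^{cn}$ and $3^{n+o(n)}$. It equals $3^{n+o(n)}$ if $V$ is separable, as the harmonic trap is, or if $|\beta|$ is at least twice the oscillation of $V$. By comparison, a homotopy from a linear eigenvalue problem has $n^2$ paths, and the algebraic bound is $3^{n^2}-1$. All but $e^{o(n)}$ of the counted eigenpairs lie near the centre of the spectrum of the discrete Laplacian.
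\end{abstract}

{\bf Key Words} eigenvector-dependent nonlinear eigenvalue problem, Gross-Pitaevskii equation, number of real solutions, spurious solutions

{\bf Subject Classification (AMS):} 65H17, 65N06, 65N25, 35Q55

\section{Introduction}

This paper studies how many solutions the Gross-Pitaevskii equation (GPE) acquires when it is discretized by finite differences. A real stationary state of a Bose-Einstein condensate in a domain $\Omega$ satisfies
\begin{equation}\label{gpe}
-\tfrac12\Delta\phi+V\phi+\beta\phi^3=\lambda\phi\ \text{ in }\Omega,\qquad \phi=0\ \text{ on }\partial\Omega,\qquad \int_\Omega\phi^2=1,
\end{equation}
where $V$ is the trapping potential and $\beta$ the coupling constant. On a grid with $N$ inner points, \eqref{gpe} becomes the eigenvector-dependent eigenvalue problem $D\varphi+\beta\varphi^3=\lambda\varphi$ for a normalized vector $\varphi\in\R^N$.

Zhang and Huo \cite{ZH} compute many eigenpairs of this problem by following $N$ homotopy paths which start at the eigenpairs of a random perturbation of $D$. Their two dimensional example is the harmonic trap on the unit square with an $n\times n$ grid. Their method aims at states of high energy and has one path for every linear mode, so it raises the following question. \emph{If $V$ and $\beta$ are fixed and the mesh is refined, how many real eigenpairs are there to be found?}

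Two general bounds are available. Lusternik-Schnirelmann theory gives at least $N$ pairs $\pm\varphi$. The count of tensor eigenvectors by Cartwright and Sturmfels \cite{CS} gives at most $(3^N-1)/2$ nondegenerate pairs. The latter bound is attained when the mesh is fixed and $|\beta|$ is large. This is the anticontinuum limit of MacKay and Aubry \cite{MA}, in which a solution is coded by one symbol $-,0,+$ at each grid point; see Bludov and Konotop \cite{BK} for finite square arrays. Solutions of difference equations that approximate no solution of the differential equation were studied by Peitgen, Saupe and Schmitt \cite{PSS}, Beyn and Lorenz \cite{BL}, and Bigge and Bohl \cite{BB}. Charalampidis, Kevrekidis and Farrell \cite{CKF} found many branches of the two dimensional GPE numerically by deflation. We know of no earlier result on the growth rate of the number of eigenpairs at fixed $\beta$.

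Let $\N_n(\delta)$ be the largest number of real eigenvectors on the $n\times n$ grid of the unit square whose mutual distances in the maximum norm are at least $\delta$. Our main result, Theorem \ref{main}, states that
\[
\N_n(\delta_n)=3^{\,n+o(n)}\qquad\text{whenever}\quad \exp(-n^{1/50})\le\delta_n\le\tfrac12,
\]
for every $\beta\ne0$ and every continuous potential of the form $V_1(x_1)+V_2(x_2)$. Thus the exponent $N$ of the algebraic bound is replaced by $\sqrt N$, and the base remains $3$. For an arbitrary continuous potential the upper bound still holds, and the count is at least $e^{cn}$. We do not bound the number of eigenvectors in a cluster of diameter below $\exp(-n^{1/50})$. In one dimension, by contrast, there are at most $n+O(1)$ pairs at any fixed resolution.

The reason for the rate $3^n$ is that, at the centre of its spectrum, the five-point operator is a discrete wave operator. Its kernel is carried by about $n$ closed billiard orbits, and the symbols $-,0,+$ can be assigned to these orbits in place of the grid points. To construct the eigenpairs we split into kernel and range, as Rabinowitz \cite{R} did for the nonlinear string, and take weak limits of oscillations along characteristics, in the spirit of \cite{MPT}. The upper bound must also cover concentrated eigenvectors, for which we have no maximum norm estimate independent of $n$. It combines a lattice point argument of Jarn\'ik's type \cite{Ja}, adaptive column sampling \cite{DRVW}, and a volume estimate for complex analytic sets.

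Section 2 fixes the notation, treats one dimension, and puts the two dimensional problem in hyperbolic form. The lower bound is proved in Section 3 and the upper bound in Section 4. They are combined in Section 5, and Section 6 concludes.

\section{The discretized problem}

\subsection{Finite difference discretizations}

Let $\Omega=[0,1]$ or $[0,1]^2$, let $V\in C(\Omega)$ be real, and let $\beta\in\R\setminus\{0\}$. Put $M=n+1$ and $h=1/M$. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1$, $\|\cdot\|_2$ give each inner grid point the weight $h$ in one dimension and $h^2$ in two. With $\Delta_h$ the central difference Dirichlet Laplacian, the problem is
\begin{equation}\label{disc}
D\varphi+\beta\varphi^3=\lambda\varphi,\qquad\|\varphi\|_2=1,\qquad D=-\tfrac12\Delta_h+V.
\end{equation}
Products and powers of vectors are taken entrywise. The Jacobian matrix of the mapping $(\varphi,\lambda)\mapsto(D\varphi+\beta\varphi^3-\lambda\varphi,\frac12(\|\varphi\|_2^2-1))$ is denoted by $\mathcal J$. Constants $C$ may depend on $V$ and $\beta$, but never on $n$ or $\delta$.

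\begin{definition}
For $0<\delta\le1$, a set of vectors is $\delta$-separated if $\|\varphi-\varphi'\|_\infty\ge\delta$ for any two distinct members. $\N_n(\delta)$ is the largest size of a $\delta$-separated set of real eigenvectors of \eqref{disc}. The vectors $\varphi$ and $-\varphi$ are counted separately.
\end{definition}

In one dimension $L=-\frac12\Delta_h$ has the eigenvalues $\lambda_k=h^{-2}(1-\cos\pi kh)$ and the orthonormal eigenvectors $e_k=(\sqrt2\sin\pi kih)_i$, $1\le k\le n$. Let $\sigma(x)=\sin(\pi hx/2)$, so that $\sigma(x)\ge hx$ on $[0,M]$. Then
\begin{equation}\label{gap}
|\lambda_k-\lambda_l|=2h^{-2}\sigma(r)\sigma(t)\ge2rt,\qquad r=|k-l|,\quad t=\min(k+l,2M-k-l).
\end{equation}
Here $r<t\le M$, and each $(r,t)$ comes from at most four pairs $(k,l)$.

\subsection{One dimensional case}

The following perturbation argument is included for comparison.

\begin{proposition}\label{oned}
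If $\Omega=[0,1]$, then $\N_n(\delta)\le2n+(C/\delta)^C$.
\end{proposition}

\begin{proof}
Assign to an eigenpair an index $k$ for which $\lambda_k$ is nearest to $\lambda$, and put $\kappa=\min(k,M-k)$. By \eqref{gap}, $|\lambda-\lambda_l|\ge\max(|k-l|^2,\kappa)$ for $l\ne k$. Hence, for every vector $d$ and every $j\ge1$,
\begin{equation}\label{oneineq}
\|d\|_\infty\le2\sum_{|l-k|\le j}|\langle d,e_l\rangle|+Cj^{-1}\|(L-\lambda)d\|_1 .
\end{equation}
Since $\|(L-\lambda)\varphi\|_1\le C\|\varphi\|_\infty$, a large constant $j$ gives $\|\varphi\|_\infty\le C$. Consequently $|\lambda-\lambda_k|\le\|(L-\lambda)\varphi\|_2\le C$.

For two eigenpairs with the same $k$, the difference $d=\varphi-\varphi'$ satisfies $(L-\lambda)d=O(|d|)+(\lambda-\lambda')\varphi'$ entrywise. By \eqref{oneineq}, $\|d\|_\infty$ is controlled by $|\lambda-\lambda'|$ and boundedly many coefficients $\langle d,e_l\rangle$. So each $k$ contributes at most $(C/\delta)^C$ vectors.

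If $\kappa$ is large, then $\varphi=\pm e_k+O(1/\kappa)$ in $\|\cdot\|_2$. Suppose that $\varphi$ and $\varphi'$ have the same sign here. Pairing the equation for $d$ with $e_k$ gives $|\lambda-\lambda'|\le C\|d\|_2$. The part of $d$ orthogonal to $e_k$ is therefore $O(\|d\|_2/\kappa)$. So is $\langle d,e_k\rangle$, because $\langle d,\varphi+\varphi'\rangle=0$. Thus $d=0$ once $\kappa\ge C$, and such a $k$ contributes at most two vectors.
\end{proof}

\subsection{Two dimensional case}

From now on $\Omega=[0,1]^2$. The substitution $u_{ij}=(-1)^j\varphi_{ij}$, $\mu=\lambda-2/h^2$ turns \eqref{disc} into
\begin{equation}\label{wave}
\Box u+f(u,\mu)=0,\qquad\|u\|_2=1,\qquad f(u,\mu)=(V-\mu)u+\beta u^3,
\end{equation}
where
\[
(\Box u)_{ij}=\frac{u_{i,j+1}+u_{i,j-1}-u_{i+1,j}-u_{i-1,j}}{2h^2}.
\]
The operator $\Box$ has the orthonormal eigenvectors $e_{kl}=e_k\otimes e_l$, with $\|e_{kl}\|_\infty\le2$ and eigenvalues $\omega_{kl}=\lambda_k-\lambda_l$. Multiplication by $(-1)^{i+j}$ anticommutes with $\Box$ and so replaces $(V,\beta,\mu)$ by $(-V,-\beta,-\mu)$. In the proofs we may therefore assume $\beta>0$.

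We regard grid functions as step functions. Let $\hat\Omega$ consist of two copies $c=0,1$ of $\Omega$, each with the measure $\frac12dx$. A grid function $u$ is identified with the function equal to $u_{ij}$ on the diamond $|x_1-ih|+|x_2-jh|<h$ of the copy $c\equiv i+j\pmod 2$, and equal to zero elsewhere. This preserves all norms.

Let $\hat I$ consist of two copies of $[0,1]$ with Lebesgue measure. An integral sign without a domain means integration over the copy of $[0,1]$ under consideration. To a \emph{label} $\alpha\in\{0,\dots,M\}$ we attach the interval $I_\alpha=(\alpha h-h,\alpha h+h)\cap[0,1]$ of the copy $c\equiv\alpha$. A \emph{label function} is a function on $\hat I$ with a constant value $p_\alpha$ on each $I_\alpha$.

The characteristic coordinates
\[
a=|x_1-x_2|,\qquad b=\min(x_1+x_2,\,2-x_1-x_2)
\]
map $\Omega$ four-to-one onto $\{0\le a\le b\le1\}$, apart from a null set, and carry $\frac12dx$ to $da\,db$. For a function $g$ on $\hat\Omega$, let $\tilde g(a,b)=\tilde g(b,a)$ be its mean over the four preimages. In each copy define
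\[
Jp=p(a)-p(b),\qquad (J^*g)(a)=\int\operatorname{sgn}(b-a)\,\tilde g(a,b)\,db,\qquad [g](a)=\int\tilde g(a,b)\,db .
\]
Then $J^*$ is the adjoint of $J$. The number $[g](a)$ is the arclength mean of $g$ over the billiard orbit with vertices $(a,0)$, $(1,1-a)$, $(1-a,1)$, $(0,a)$. The definitions give
\begin{gather}
|J^*g|\le[\,|g|\,],\qquad\int_{\hat I}[g]=2\int_{\hat\Omega}g,\qquad J^*Jp=p-\int p,\label{J1}\\
J^*(gJp)=[g]\,p-\int\tilde g(\cdot,b)p(b)\,db,\label{J2}\\
J^*\big((Jp)^3\big)=p^3-3p^2\int p+3p\int p^2-\int p^3.\label{J3}
\end{gather}
In particular $P=JJ^*$ is the orthogonal projection onto the range of $J$, and $\|Pg\|_\infty\le2\|g\|_\infty$.

On the diamond centred at $(ih,jh)$, the coordinates $a$ and $b$ lie in the intervals with labels $|i-j|$ and $\min(i+j,2M-i-j)$. These labels coincide exactly for the boundary grid points. Hence $J$ maps label functions to grid functions, while $J^*$ and $[\,\cdot\,]$ map grid functions to label functions. The image of the label functions under $J$ has dimension $(M+1)-2=n$. It contains $e_{kk}$, which comes from $p_\alpha=\cos\pi k\alpha h$. Therefore, on grid functions, $P$ is the projection onto $\ker\Box$.

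\section{Existence of exponentially many eigenpairs}

\subsection{The limit operator and approximate eigenpairs}

The functions $e_{kl}^\pm=(\pm1)^c\,2\sin\pi kx_1\sin\pi lx_2$, $k,l\ge1$, form an orthonormal basis of $L^2(\hat\Omega)$. Let $\Box_\infty$ be the self-adjoint operator with $\Box_\infty e_{kl}^\pm=\pm\frac{\pi^2}2(k^2-l^2)e_{kl}^\pm$. Its kernel is the range of $J$, since $e_{kk}^\pm=J((\pm1)^c\cos\pi k\,\cdot)$. Let $G_\infty$ be its pseudoinverse, and let
\[
G_ng=\sum_{k\ne l}\omega_{kl}^{-1}\langle g,e_{kl}\rangle e_{kl},\qquad g\in L^2(\hat\Omega).
\]

\begin{lemma}\label{green}
We have $\|G_ng\|_\infty\le C\|g\|_2$, and $G_n\to G_\infty$ in the Hilbert-Schmidt norm. If $g_n\wto0$ weakly in $L^2$, then $\|G_ng_n\|_\infty\to0$.
\end{lemma}

\begin{proof}
By \eqref{gap}, $\sum_{k\neq l}\omega_{kl}^{-2}\le C$, and the terms with $t>t_0$ contribute at most $C/t_0$. The other terms have indices $(k,l)$ or $(M-k,M-l)$ with $k+l\le t_0$. For fixed $k,l$ we have $e_{kl}\to e_{kl}^+$ and $e_{M-k,M-l}=(-1)^{i+j}e_{kl}\to e_{kl}^-$ in $L^2$, and the corresponding eigenvalues converge. The claims follow from $\|e_{kl}\|_\infty\le2$ and the Cauchy-Schwarz inequality.
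\end{proof}

Since $G_n+P$ is invertible on grid functions, \eqref{wave} is equivalent to $\Phi=0$, where
\[
\Phi(u,\mu)=\Big((I-P)u+(G_n+P)f(u,\mu),\ \tfrac12(\|u\|_2^2-1)\Big).
\]
We use the maximum norm for both the arguments and the values of $\Phi$. On bounded sets, its second derivative is bounded uniformly in $n$.

Regard $V$ as a continuous function on both copies of $\Omega$. Replacing the sampled potential by this function changes $Vu$ by $o(\|u\|_\infty)$ uniformly, and we do so freely in this section. Put
\begin{equation}\label{thetastar}
V_0=\int_\Omega V,\qquad\gamma=\max\big|[V]-V_0\big|,\qquad\theta_*=\min\Big\{\frac23,\ \frac{2|\beta|}{|\beta|+4\gamma}\Big\}.
\end{equation}
For $0<\theta<\theta_*$ define a continuous function on $\hat I$ and a number by
\[
\rho=\frac\beta{2\theta}+V_0-[V],\qquad\mu_\theta=\frac\beta{2\theta}+V_0+\frac{3\beta}2 .
\]
They satisfy
\begin{equation}\label{rho}
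\min\rho>\frac\beta4,\qquad\theta\int\rho=\frac\beta2,\qquad[V]-\mu_\theta+\frac{3\beta}2=-\rho .
\end{equation}
Constants in this section may depend on $\theta$.

\begin{definition}
A pattern is a label function $s$ with values in $\{-1,0,1\}$ such that the integrals of $s$ and of $s^2-\theta$ over every subinterval of $\hat I$ are at most $n^{-1/4}$ in modulus.
\end{definition}

Choose the $s_\alpha$ independently, with probabilities $\theta/2$, $1-\theta$, $\theta/2$ for $-1,0,1$. By Hoeffding's inequality and a union bound, the result is a pattern with probability tending to one. Every pattern has $\theta n+o(n)$ nonzero entries. The number of patterns is therefore
\begin{equation}\label{entropy}
\exp\big(H(\theta)n+o(n)\big),\qquad H(\theta)=-\theta\log\frac\theta2-(1-\theta)\log(1-\theta).
\end{equation}

To a pattern we attach $p_\alpha=s_\alpha\sqrt{\rho(\alpha h)/\beta}$ and $u^0=Jp$. Limits below are taken along an arbitrary sequence of patterns with $n\to\infty$, so the resulting estimates are uniform in the pattern. We have
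\begin{equation}\label{weak}
s^2\wto\theta,\qquad p\wto0,\qquad p^3\wto0,\qquad\|\beta p^2-\rho s^2\|_\infty\to0,\qquad\int p^2\to\tfrac12 .
\end{equation}
We shall also use the following fact. If two uniformly bounded sequences on $\hat I$ are given and one of them tends weakly to zero, then their product, with one factor evaluated at $a$ and the other at $b$, tends weakly to zero on $\hat\Omega$. This follows by testing against functions of product form.

\begin{lemma}\label{residual}
$\Phi(u^0,\mu_\theta)\to0$.
\end{lemma}

\begin{proof}
By \eqref{J1} and \eqref{weak}, $\|u^0\|_2^2\to1$. Let $f^0=f(u^0,\mu_\theta)$. Each monomial of $f^0$ contains an odd power of $p(a)$ or of $p(b)$. Hence $f^0\wto0$, and $\|G_nf^0\|_\infty\to0$ by Lemma \ref{green}. Since $\tilde V$ is continuous, $\int\tilde V(\cdot,b)p(b)\,db\to0$ uniformly. So \eqref{J2}, \eqref{J3} and \eqref{rho} give, uniformly,
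\[
J^*f^0=\big([V]-\mu_\theta+\beta p^2+\tfrac32\beta\big)p+o(1)=\rho(s^2-1)p+o(1)=o(1).
\]
Finally $(I-P)u^0=0$.
\end{proof}

\subsection{Regularity of the Jacobian matrix}

The linearization at $u^0$ contains the oscillating potential $q$ below. Its weak limit is $\bar q$:
\[
q=V-\mu_\theta+3\beta\big(p(a)-p(b)\big)^2,\qquad\bar q=V-\mu_\theta+3\theta\big(\rho(a)+\rho(b)\big).
\]
The averaged operator has a further term. Define on $L^2(\hat\Omega)$
\[
A_\theta=\bar q-\frac{9\theta(1-\theta)}{2-3\theta}\,J\rho J^*,\qquad T_\theta=I-P+(G_\infty+P)A_\theta .
\]

\begin{lemma}\label{fredholm}
$T_\theta$ is invertible for all but countably many $\theta\in(0,\theta_*)$.
\end{lemma}

\begin{proof}
The same formulas define an analytic family on the connected open set $U=(\C\setminus\R)\cup(0,\theta_*)$, and $\rho$ has no zero for $\theta\in U$. Up to a compact operator, $T_\theta$ equals $I-P+PA_\theta$. This is block triangular, with diagonal blocks $I$ and $PA_\theta P$.

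The map $J$ is an isometry from the functions with mean zero in each copy onto the range of $P$. By \eqref{rho}, $[\bar q]=(3\theta-1)\rho$. By \eqref{J2}, $PA_\theta P$ is thus equivalent, up to a compact operator, to the compression to this subspace of multiplication by
\[
(3\theta-1)\rho-\frac{9\theta(1-\theta)}{2-3\theta}\,\rho=-\frac{2\rho}{2-3\theta}.
\]
The subspace has codimension two. Hence $T_\theta$ is Fredholm of index zero throughout $U$.

If $T_\theta d=0$, then $d$ lies in the domain of $\Box_\infty$ and $\Box_\infty d+A_\theta d=0$. As $\theta\to0$ the function $\theta\rho$ stays bounded, so $A_\theta=-\beta/(2\theta)+O(1)$. For small imaginary $\theta$, the imaginary part of $\langle\Box_\infty d+A_\theta d,d\rangle=0$ forces $d=0$. An analytic family of Fredholm operators on a connected open set which is invertible at one point is invertible outside a discrete set \cite[Section XI.8]{GGK}. This proves the lemma.
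\end{proof}

\begin{lemma}\label{inverse}
If $T_\theta$ is invertible, then $\|\Phi'(u^0,\mu_\theta)^{-1}\|_\infty\le C$ for all large $n$ and all patterns.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of patterns and of pairs $(d,\nu)$ with $\|d\|_\infty+|\nu|=1$ and $\Phi'(u^0,\mu_\theta)(d,\nu)\to0$. Write $d=J\xi+w$ with $\xi=J^*d$, so that $\int\xi=0$ and $J^*w=0$. Let $X=\int p\xi$, with values $X_0,X_1$ in the two copies. Then
\begin{equation}\label{lin}
\|w+G_n(qd)\|_\infty\to0,\qquad\|J^*(qd)-\nu p\|_\infty\to0,\qquad X_0+X_1\to0 .
\end{equation}
Pass to a subsequence along which $\nu$, $X$ and $\int p^2\xi$ converge, $\xi\wto\bar\xi$, and $qd$ converges weakly. By Lemma \ref{green}, $w$ converges strongly in $L^2$ to some $\bar w$.

(1) \emph{The form of $\xi$.} The integral operators $K$ with kernels $\operatorname{sgn}(b-a)\tilde w(a,b)$ converge in the Hilbert-Schmidt norm, and $K1=J^*w=0$. Therefore
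\[
J^*(qw)=J^*\big((V-\mu_\theta)w\big)-6\beta p\,Kp+3\beta K(p^2)
\]
converges strongly in $L^2$. By \eqref{J2},
\[
J^*(qJ\xi)=[q]\xi+6\beta Xp-\int\big(\tilde V(\cdot,b)+3\beta p(b)^2\big)\xi(b)\,db .
\]
The last integral converges uniformly. By \eqref{rho} and \eqref{weak}, $[q]=\rho(3s^2-1)+o(1)$ uniformly. So \eqref{lin} gives a fixed $g\in L^2(\hat I)$ with
\[
\rho(3s^2-1)\xi=g+(\nu-6\beta X)p+o(1)\quad\text{in }L^2 .
\]
Since $s^2\in\{0,1\}$, this says that
\begin{equation}\label{xi}
\xi=\frac{(3s^2-2)g}{2\rho}+\frac{(\nu-6\beta X)p}{2\rho}+o(1)\quad\text{in }L^2 .
\end{equation}
Multiply by $p$ and integrate over one copy. As $(3s^2-2)p=p\wto0$, we find $X=\frac\theta{2\beta}(\nu-6\beta X)+o(1)$. Thus both $X_0$ and $X_1$ equal $\theta\nu/(2\beta(1+3\theta))+o(1)$. By \eqref{lin}, $\nu\to0$ and $X\to0$.

(2) \emph{The weak limit.} From \eqref{xi},
\[
\bar\xi=\frac{(3\theta-2)g}{2\rho},\qquad(s^2-\theta)\xi\wto\frac{3\theta(1-\theta)g}{2\rho}=-\frac{3\theta(1-\theta)}{2-3\theta}\,\bar\xi .
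\]
Put $\chi=\rho(s^2-\theta)$, so that $\chi\wto0$ and
\[
q-\bar q=3\chi(a)+3\chi(b)-6\beta p(a)p(b)+o(1).
\]
In the product of this expression with $d=\xi(a)-\xi(b)+w$, every term except $3J(\chi\xi)$ tends weakly to zero. Hence $qd\wto A_\theta\bar d$, where $\bar d=J\bar\xi+\bar w$. Now \eqref{lin} gives $T_\theta\bar d=0$. So $\bar d=0$, whence $\bar w=0$, $\bar\xi=0$ and $g=0$. By \eqref{xi}, $\xi\to0$ and $d\to0$ strongly in $L^2$.

(3) \emph{Uniform convergence.} Lemma \ref{green} and \eqref{lin} give $\|w\|_\infty\to0$. Then \eqref{J2} and \eqref{lin} give $\|[q]\xi\|_\infty\to0$. Since $|[q]|\ge\min\rho-o(1)$, we obtain $\|\xi\|_\infty\to0$. Thus $\|d\|_\infty+|\nu|\to0$, a contradiction.
\end{proof}

\begin{theorem}\label{lower}
Let $V\in C([0,1]^2)$ and $\beta\ne0$, and let $\theta_*$ and $H$ be given by \eqref{thetastar} and \eqref{entropy}. For all but countably many $\theta\in(0,\theta_*)$, problem \eqref{disc} has a $\frac12$-separated set of $\exp(H(\theta)n+o(n))$ real eigenvectors. For these eigenpairs, $\|\varphi\|_\infty$, $|\lambda-2/h^2|$ and $\|\mathcal J^{-1}\|_\infty$ are bounded independently of $n$.
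\end{theorem}

\begin{proof}
Take $\theta$ as in Lemma \ref{fredholm}. Lemmas \ref{residual} and \ref{inverse} and the bound on $\Phi''$ allow the contraction principle to be applied at $(u^0,\mu_\theta)$. For large $n$ and every pattern, it gives a zero $(u,\mu)$ of $\Phi$ at distance $o(1)$, with $\|\Phi'(u,\mu)^{-1}\|_\infty\le C$. Up to the signs $(-1)^j$, $\Phi'=\operatorname{diag}(G_n+P,1)\mathcal J$, so $\mathcal J^{-1}$ is bounded too.

We have $J^*u=p+o(1)$ uniformly. For two different patterns, \eqref{J1} and \eqref{rho} give
\[
\|u-u'\|_\infty\ge\|p-p'\|_\infty-o(1)\ge\min\sqrt{\rho/\beta}-o(1)>\tfrac12 .
\]
The number of patterns is given by \eqref{entropy}.
\end{proof}

\section{The upper bound}

In this section $\ep=n^{-1/40}$ and $n$ is large. Constants depend only on $\beta$ and $\|V\|_\infty$.

\subsection{Three lemmas}

The first lemma shows that the kernel is the only cluster of about $n$ eigenvalues of $\Box$.

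\begin{lemma}\label{window}
For every $\mu\in\R$, at most $C\ep n$ pairs $k\ne l$ satisfy $|\omega_{kl}-\mu|\le\ep^5n$.
\end{lemma}

\begin{proof}
By \eqref{gap} it suffices to count the integer points $1\le r\le t\le M$ for which $\sigma(r)\sigma(t)$ lies in a given interval of length $2\ep^5h$. We use
\[
\sigma(x)\ge hx,\qquad\sigma(x)-\sigma(x-1)\ge h^2(M-x+\tfrac12)\qquad(1\le x\le M).
\]
For each $t>(1-\ep)M$ there are at most $1+4\ep^5M/(M-t+\frac12)$ values of $r$. For each $r\le\ep M$ there are at most $1+2\ep^4M/r$ values of $t\le(1-\ep)M$. These two ranges contribute $O(\ep n)$ points.

In the remaining range $\ep M<r\le t\le(1-\ep)M$, raising either variable by one raises the product by at least $\ep^2h>2\ep^5h$. So the points form a chain in which $t$ strictly increases and $r$ strictly decreases. Write its steps as $(t,r)\to(t+i,r-j)$. At most $2\ep M$ steps have $i+j>1/\ep$.

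Fix one of the at most $\ep^{-2}$ other pairs $(i,j)$, and let $\ell=\log\sigma$. At the start of a step of this kind,
\[
\big|\ell(t+i)-\ell(t)+\ell(r-j)-\ell(r)\big|\le2\ep^3h,
\]
because both products are at least $\ep^2$. Since $\ell''\le-h^2$, the expression inside the modulus drops by at least $h^2$ from one such step to the next. There are thus at most $1+4\ep^3M$ such steps. Summing over $(i,j)$ gives $O(\ep n)$.
\end{proof}

For an integer $\mu_0$, let $Q$ be the projection onto the span of the $e_{kl}$ with $k\ne l$ and $|\omega_{kl}-\mu_0|\le\ep^5n$. Let $R$ act as $(\omega_{kl}-\mu_0)^{-1}$ on the other $e_{kl}$ with $k\ne l$, and as zero on the ranges of $P$ and $Q$. On grid functions,
\begin{equation}\label{identity}
I=P+Q+R(\Box-\mu_0),\qquad\operatorname{rank}Q\le C\ep n .
\end{equation}
The next lemma makes $R$ small on the density of any given vector, after a low rank correction taken from a short list. The selection rule in its proof is the adaptive sampling rule of \cite{DRVW}.

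\begin{lemma}\label{sampling}
Given $\mu_0$, one can attach to each set $S$ of grid points a real matrix $E_S$ with $\operatorname{rank}(R-E_S)\le|S|$, such that the following holds. For every real $u$ with $\|u\|_2=1$ there is a set $S$ with $|S|\le\ep n$ and
\begin{equation}\label{small}
\sum_y|(E_S)_{xy}|\,(1+u_y^2)\le2\ep^4\qquad\text{for all grid points }x .
\end{equation}
\end{lemma}

\begin{proof}
Let $v_x$ be the vector with entries $|\omega_{kl}-\mu_0|^{-1/2}e_{kl}(x)$, indexed by the modes on which $R$ is nonzero. Let $v_x'$ be obtained from $v_x$ by inserting the signs of $\omega_{kl}-\mu_0$. Then $R_{xy}=h^2\,v_x'\cdot v_y$. Grouping the eigenvalues into intervals of length $\ep^5n$ and using Lemma \ref{window}, we get
\[
|v_x'|^2=|v_x|^2\le C\ep^{-4}\log n\le\ep^{-5}.
\]
Let $z_y$ be the component of $v_y$ orthogonal to all $v_x$ with $x\in S$, and put $(E_S)_{xy}=h^2\,v_x'\cdot z_y$. The rank bound is clear.

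Let $m_y=\frac12h^2(1+u_y^2)$, so that $\sum m_y\le1$, and let $\Sigma=\sum m_yz_yz_y^{\mathrm T}$. Its trace is at most $\ep^{-5}$. Adding to $S$ a point $y$ with $z_y\neq0$ lowers the trace by $z_y^{\mathrm T}\Sigma z_y/|z_y|^2$. The mean of this quantity, with the weights $m_y|z_y|^2/\operatorname{tr}\Sigma$, is
\[
\operatorname{tr}\Sigma^2/\operatorname{tr}\Sigma\ge\ep^5\|\Sigma\|^2 .
\]
As long as $\|\Sigma\|>\ep^{13}$, some point therefore lowers the trace by at least $\ep^{31}$. Starting from $S=\emptyset$, we reach $\|\Sigma\|\le\ep^{13}$ after at most $\ep^{-36}\le\ep n$ steps. Then $\sum_ym_y|v_x'\cdot z_y|\le(v_x'^{\mathrm T}\Sigma v_x')^{1/2}\le\ep^4$, which is \eqref{small}.
\end{proof}

For the third lemma, normalize $dd^c$ so that $(dd^c|\tau|^2)^m$ gives mass one to the unit ball $\mathbb B$ of $\C^m$. We use two theorems of Lelong \cite[Chapter III]{De} on an analytic set $X$ of pure dimension $m$ in a domain with coordinate $Z$. First, integration over $X$ is a closed positive current. Second, if a ball of radius $r$ lies in the domain and is centred on $X$, then the integral of $(dd^c|Z|^2)^m$ over its intersection with $X$ is at least $r^{2m}$. The lemma is a standard consequence of these.

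\begin{lemma}\label{volume}
Let $\mathbb D\subset\C^k$ be a polydisc centred at $0$, with all radii at least $1$, contained in the ball of radius $\Lambda$ about $0$. Let $\Psi:\mathbb B\times\mathbb D\to\C^k$ be holomorphic, with zero set $X\subset\mathbb B\times\frac12\mathbb D$. Suppose that $\Psi(\tau,\cdot)$ has at most $A$ zeros for each $\tau$. Then a subset of $X\cap\{|\tau|<\frac14\}$ whose mutual Euclidean distances are at least $\delta$, where $0<\delta\le1$, has at most $A(C\Lambda/\delta)^{2m}$ points.
\end{lemma}

\begin{proof}
The set $X$ is defined by $k$ equations and has finite fibres over $\mathbb B$, so it has pure dimension $m$. Put $\Gamma=12(\Lambda^2+1)$, and let $\psi$ be a regularized maximum of $|Z|^2$ and $\Gamma(|\tau|^2-\frac13)$. It is smooth and plurisubharmonic. It equals the first function for $|\tau|\le\frac12$ and the second for $|\tau|^2\ge\frac12$. Since $X\cap\{|\tau|^2\le\frac12\}$ is compact, Stokes' theorem gives
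\[
\int_{X\cap\{|\tau|<1/2\}}(dd^c|Z|^2)^m\le\int_X(dd^c\psi)^m=\Gamma^m\int_X(dd^c|\tau|^2)^m\le\Gamma^mA .
\]
The balls of radius $\delta/4$ about the given points are disjoint and lie in $\{|\tau|<\frac12\}\times\mathbb D$. Each contributes at least $(\delta/4)^{2m}$ to the left side.
\end{proof}

\subsection{Counting the eigenpairs}

\begin{theorem}\label{upper}
Let $V$ be bounded on $[0,1]^2$ and let $\beta\ne0$. There are $C$ and $n_0$, depending only on $\beta$ and $\|V\|_\infty$, such that for $n\ge n_0$ and $0<\delta\le1$,
\[
\N_n(\delta)\le3^n\,(n/\delta)^{Cn^{39/40}} .
\]
At most $(n/\delta)^{Cn^{39/40}}$ members of a $\delta$-separated set of real eigenvectors have $|\lambda-2/h^2|\ge Cn^{1/40}$.
\end{theorem}

\begin{proof}
(1) \emph{Division into cells.} A real solution of \eqref{wave} satisfies $\|u\|_\infty\le M$ and $|\mu|\le Cn^2$. Assign to it a type $(\mu_0,S,B)$. Here $\mu_0$ is an integer nearest to $\mu$, the set $S$ comes from Lemma \ref{sampling}, and $B$ is the set of labels with $[u^2]_\alpha>1/\ep$. By \eqref{J1}, $|B|\le2\ep M$. There are at most $n^{C\ep n}$ types.

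Fix a type and put $F(u,\mu)=(V+\mu_0-\mu)u+\beta u^3$. Then
\begin{equation}\label{F}
(\Box-\mu_0)u=-F(u,\mu),\qquad J^*F(u,\mu)=\mu_0J^*u .
\end{equation}
By \eqref{identity}, $u=\eta+J\zeta+w$, where
\begin{gather*}
\zeta=1_{B^c}J^*u,\qquad w=-E_SF(u,\mu),\\
\eta=J1_BJ^*u+Qu+(R-E_S)(\Box-\mu_0)u .
\end{gather*}
The vector $\eta$ lies in a subspace $Y$ of dimension at most $C\ep n$ which depends only on the type. We have $\|\zeta\|_\infty\le\ep^{-1/2}$ by \eqref{J1}, and $\|w\|_\infty\le Cn$ by \eqref{small}. So $\|\eta\|_\infty\le Cn$.

Partition the possible values of $(\eta,\mu)$ into sets of diameter at most $\delta/n$ in the unweighted Euclidean norm. A \emph{cell} consists of the solutions of one type with $(\eta,\mu)$ in one such set. This can be done with at most $(n/\delta)^{C\ep n}$ cells in all.

(2) \emph{Two solutions in one cell.} Put $\varkappa=\|u-u'\|_\infty+\delta/n$. Entrywise,
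\[
|F(u,\mu)-F(u',\mu')|\le C(1+u^2+u'^2)\,\varkappa .
\]
By \eqref{small}, \eqref{F} and the definition of $B$,
\begin{equation}\label{two}
\|w-w'\|_\infty\le C\ep^4\varkappa,\qquad|\mu_0|\,\|\zeta-\zeta'\|_\infty\le C\ep^{-1}\varkappa .
\end{equation}
The first inequality and the decomposition of $u-u'$ give
\begin{equation}\label{kappa}
\varkappa\le3\|\zeta-\zeta'\|_\infty+3\delta/n .
\end{equation}
If $|\mu_0|\ge C_1/\ep$ with $C_1$ large enough, then \eqref{two} and \eqref{kappa} give $\varkappa\le6\delta/n<\delta$. Such a cell contains at most one member of a $\delta$-separated set. This proves the second assertion. In every cell we have $\varkappa\le C\ep^{-1/2}$, and hence $\|w-w'\|_\infty\le C\ep^3$.

(3) \emph{A holomorphic system for the other cells.} Let $|\mu_0|<C_1/\ep$, and fix a solution $(u^*,\mu^*)$ in the cell. Introduce the parameters
\[
\tau=\big(\hat\eta,\hat\mu,(\tau_{cj})_{c=0,1;\ j=1,2,3}\big)\in(Y\otimes\C)\times\C\times\C^6=\C^m,\qquad|\tau|<1 .
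\]
Here $m\le C\ep n$. The unknowns are a complex label function $\hat\zeta$ vanishing on $B$ and a complex grid function $\hat w$. They range over the polydisc $\mathbb D$ given by $|\hat\zeta_\alpha|<1/\ep$ and $|\hat w_x|<1$. Put
\[
d=\hat\eta+J\hat\zeta+\hat w,\qquad g=F(u^*+d,\mu^*+\hat\mu)-F(u^*,\mu^*),\qquad r=\frac1{20\ep}.
\]
Let $\Psi=0$ be the system
\begin{gather}
\hat w+E_Sg=0,\label{sys1}\\
\hat\zeta_\alpha^3-3r\tau_{c1}\hat\zeta_\alpha^2+3r^2\tau_{c2}\hat\zeta_\alpha-r^3\tau_{c3}+\beta^{-1}\Big(J^*\big(g-\mu_0d-\beta(J\hat\zeta)^3\big)\Big)_\alpha=0,\label{sys2}
\end{gather}
where $\alpha\notin B$ and $c$ is the parity of $\alpha$.

Every solution in the cell gives a zero of $\Psi$. Indeed, let the hatted quantities be the differences between its $\eta,\mu,\zeta,w$ and those of $(u^*,\mu^*)$, and let $\tau_{cj}=r^{-j}\int\hat\zeta^j$ in the copy $c$. Then \eqref{sys1} follows from the definition of $w$, and \eqref{sys2} follows from \eqref{F} and \eqref{J3}. Since $\|\hat\zeta\|_\infty\le2\ep^{-1/2}$, step (2) shows that this zero lies in $\{|\tau|<\frac14\}\times\mathbb D$. Solutions with $\|u-u'\|_\infty\ge\delta$ give zeros at Euclidean distance at least $\delta/4$.

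(4) \emph{The degree.} On all of $\mathbb B\times\mathbb D$ we have $|d|\le C/\ep$ and $|d-J\hat\zeta|\le2$. Expanding the cube gives, entrywise,
\begin{gather*}
|g|\le C\ep^{-3}\big(1+(u^*)^2\big),\\
|g-\mu_0d-\beta(J\hat\zeta)^3|\le C\big(\ep^{-2}+\ep^{-2}|u^*|+\ep^{-1}(u^*)^2\big).
\end{gather*}
So $\|E_Sg\|_\infty\le C\ep$ by \eqref{small}. The last term of \eqref{sys2} is at most $C\ep^{-5/2}$ in modulus, because $\alpha\notin B$.

If $|\hat\zeta_\alpha|\ge1/(2\ep)$, then $r\le|\hat\zeta_\alpha|/10$. In that case the terms of \eqref{sys2} after the first have total modulus at most $(0.331+C\ep^{1/2})|\hat\zeta_\alpha|^3<|\hat\zeta_\alpha|^3$. Hence all zeros stay in $\frac12\mathbb D$ during the linear homotopy from $\Psi(\tau,\cdot)$ to the mapping $(\hat w,(\hat\zeta_\alpha^3)_{\alpha\notin B})$. The degree of $\Psi(\tau,\cdot)$ is therefore $3^{|B^c|}\le3^{n+2}$. Its zero set is compact and analytic, hence finite, and each zero has positive local degree. So it has at most $3^{n+2}$ zeros.

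By Lemma \ref{volume} with $\Lambda\le Cn$, the cell contains at most $3^{n+2}(Cn/\delta)^{2m}$ members of a $\delta$-separated set. Multiplying by the number of cells and using $\ep n=n^{39/40}$ completes the proof.
\end{proof}

\section{The growth rate and examples}

\begin{theorem}\label{main}
Let $\Omega=[0,1]^2$, $V\in C(\Omega)$, $\beta\ne0$ and $\exp(-n^{1/50})\le\delta_n\le\frac12$.
\begin{enumerate}
\item[(i)] There is $c>0$ such that $e^{cn}\le\N_n(\delta_n)\le3^{n+o(n)}$ for all large $n$.
\item[(ii)] If $V=V_1(x_1)+V_2(x_2)$, or if $|\beta|\ge2(\max V-\min V)$, then
\[
\lim_{n\to\infty}\frac1n\log\N_n(\delta_n)=\log3 .
\]
\item[(iii)] Under either hypothesis of (ii), let $\kappa_n\to\infty$ with $\kappa_n\le\exp(n^{1/60})$. Then the number of all real eigenpairs with $\|\mathcal J^{-1}\|_\infty\le\kappa_n$ is $3^{n+o(n)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $\frac{39}{40}+\frac1{50}<1$, the upper bound follows from Theorem \ref{upper}. The lower bound follows from Theorem \ref{lower}, as $H(\theta)>0$.

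(ii) Along each billiard orbit, both $x_1$ and $x_2$ traverse $[0,1]$ twice at constant speed. So $[V]=V_0$ and $\gamma=0$ for a separable potential. In general $\gamma\le\max V-\min V$. Under either hypothesis $|\beta|\ge2\gamma$, and thus $\theta_*=\frac23$. Let $\theta\uparrow\frac23$ in Theorem \ref{lower}, and note that $H(\frac23)=\log3$.

(iii) The lower bound again follows from Theorem \ref{lower}. For $\|\varphi\|_\infty\le M$, the second derivative of the mapping which defines $\mathcal J$ is $O(n)$. By Taylor's formula, an eigenpair with $\|\mathcal J^{-1}\|_\infty\le\kappa_n$ is at distance at least $1/(Cn\kappa_n)$ from every other eigenpair. Since $\lambda=\langle D\varphi+\beta\varphi^3,\varphi\rangle$, we also have $|\lambda-\lambda'|\le Cn^3\|\varphi-\varphi'\|_\infty$. The eigenvectors in question are therefore $1/(Cn^4\kappa_n)$-separated, and (i) applies for large $n$.
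\end{proof}

\begin{remark}
The data $V=\frac12(x_1^2+x_2^2)$, $\beta=20$ of the two dimensional example in \cite{ZH} satisfy both hypotheses of (ii). The $n^2$ paths of that method can thus reach at most a fraction $3^{-n+o(n)}$ of the real eigenpairs. This statement is asymptotic and gives no numerical bound for the value $n=29$ used there.
\end{remark}

\begin{remark}
For $V=0$, exponential growth can be seen by hand on every grid. Let $p$ be a label function with values in $\{0,1\}$ and $Jp\ne0$. Then $(Jp)^3=Jp$, so $u=Jp/\|Jp\|_2$ solves \eqref{wave} with $\mu=\beta/\|Jp\|_2^2$. Taking $p_0=p_1=0$ gives $2^n-1$ distinct exact eigenpairs for every $\beta$.
\end{remark}

\section{Conclusion}

In one dimension, the number of eigenpairs at a fixed resolution, counted up to sign, exceeds the number of linear modes by at most a constant. On the square with equal mesh sizes, for any separable continuous potential and any nonzero coupling, the number is $3^{n+o(n)}$ at every resolution between $\exp(-n^{1/50})$ and $1/2$. All but $e^{o(n)}$ of these eigenpairs have $\lambda=2/h^2+O(n^{1/40})$ and are artifacts of the mesh, so their number is no objection to computing low excited states by homotopy. Those constructed here are nevertheless uniformly bounded and have uniformly bounded inverse Jacobian matrices, and a method meant to find all real eigenpairs has to find them too. Whether the upper bound persists with no restriction on resolution or conditioning remains open.

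\end{document}
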